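# One Extra Ad per User Suffices for Budgeted Influence Maximization with Multiple Products

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted influence maximization for multiple products, the host of a social network chooses initial adopters for many advertisers at once. Each advertiser has a budget, and each user tolerates a limited number of ads. Either constraint alone admits the optimal approximation factor $1-1/e$, but the published guarantees for both together are smaller when costs are arbitrary. A budget is a contractual obligation, whereas an attention limit is the host's own estimate. We therefore ask how much extra attention is needed to recover the optimal factor.

The answer is one ad per user, regardless of the limits, the costs and the number of products. We give a polynomial-time $(1-1/e-\epsilon)$-approximation that respects every budget and exceeds each user's limit by at most one. If the limits must be kept exactly and are all at least $u$, the factor is $1-1/e-1/(6u)-\epsilon$. Both results hold for arbitrary monotone submodular objectives, even when the host restricts the number of campaigns in each product category. In that setting we prove matching hardness: without the extra ad, a loss of order $1/u$ is unavoidable for every $u$.

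## 1 Introduction

A social platform usually runs many viral marketing campaigns at the same time, and they compete for the same influential users. Du, Liang, Balcan and Song (2013) modeled this situation by giving each product its own continuous-time diffusion network and time window. Two kinds of constraints govern the choice of sources.

- **User constraint:** user $j$ is a source for at most $u_j$ products.
- **Product constraint:** assigning product $i$ to user $j$ costs $c_{ij}$, and each product has a budget.

For $k$ products, their algorithm guarantees roughly $\max\{k_a,1\}/(2k+2)$ of the optimum, where $k_a$ is the number of budgets it exhausts. Without budgets, the factor $1-1/e$ is achievable (Vondrák, 2008). Without user constraints, the products decouple and the same factor is achievable (Sviridenko, 2004). No better factor is possible even for one product (Feige, 1998). The goal of this paper is to determine how far the user constraints must be relaxed to reach $1-1/e$ while keeping all budgets.

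With respect to uniform costs, Lakhotia and Kempe (2019) obtain $1/2-\epsilon$ for general submodular influence and $1-1/e$ for the independent cascade model. With respect to additive objectives, the problem is generalized assignment, where $1-1/e$ and slightly more are known (Fleischer et al., 2011; Feige and Vondrák, 2006).

With arbitrary costs and submodular objectives, contention resolution gives a constant factor (Chekuri et al., 2014). Fairstein et al. (2020) raise a submodular generalized assignment problem and suggest that existing ideas give a factor smaller than $1-1/e$. Klimm and Knaack (2026) study its random-order version.

These techniques do not answer our question. The usual approach draws a set of users for each product and then resolves conflicts. A user with limit $u$ receives $u\pm\Theta(\sqrt u)$ requests, so a $\Theta(1/\sqrt u)$ fraction of them is lost (see Yan, 2011), on top of the factor $1-1/e$. One extra slot does not change this order. Violations by a single unit are classical for linear objectives (Shmoys and Tardos, 1993; Singh and Lau, 2007), but those arguments use vertices of a linear program and need not preserve submodular value.

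Our contributions are as follows.

- We obtain the optimal factor $1-1/e-\epsilon$ while keeping every budget and assigning at most $u_j+1$ products to user $j$. The expected number assigned is still at most $u_j$.
- With exact limits $u_j\ge u$, we reduce the loss from $O(1/\sqrt u)$ to $1/(6u)$.
- Both guarantees allow *category limits*, such as at most three car campaigns. With category limits, we show that the extra ad is necessary and that the order $1/u$ is optimal. We also show that no constant additive slack suffices when attention limits apply to whole communities.

The hardness results use category limits. We do not prove that the extra ad is necessary without them.

The next section formalizes the problem. We then present the algorithm and its guarantees. Complete proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Influence of Multiple Products

Let $\mathcal V$ be a set of $n$ users and $\mathcal L$ a set of $k$ products. Product $i$ spreads over a directed graph on $\mathcal V$ whose edges have independent random transmission times. Its influence $\sigma_i(\mathcal R,T_i)$ is the expected number of nodes reached from the sources $\mathcal R$ by time $T_i$. For a weight $a_i>0$, put $f_i(\mathcal R)=a_i\sigma_i(\mathcal R,T_i)$. This function is normalized, monotone and submodular (Gomez-Rodriguez and Schölkopf, 2012).

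Write $f_i(j\mid A)=f_i(A\cup\{j\})-f_i(A)$. For a vector $v$, let $R(v)$ contain each user $j$ independently with probability $v_j$. The multilinear extension is $F_i(v)=\mathbb E f_i(R(v))$. Its partial derivatives are nonnegative and nonincreasing in $v$, and

$$(1-v_j)\,\partial_jF_i(v)=\mathbb E f_i(j\mid R(v)).\tag{1}$$

### 2.2 User, Product and Category Constraints

An allocation $(\mathcal R_i)_{i\in\mathcal L}$ is *feasible* if it satisfies the following.

- **Users:** each $j$ belongs to at most $u_j$ sets $\mathcal R_i$, where $u_j\ge1$ is an integer.
- **Products:** $c_i(\mathcal R_i):=\sum_{j\in\mathcal R_i}c_{ij}\le1$, where $c_{ij}\ge0$ and budgets are normalized to one.
- **Categories:** $\mathcal L$ is partitioned into categories. At most $q_K$ products of category $K$ have a nonempty source set, where $q_K\ge1$ is an integer.

Taking $q_K=|K|$ gives the problem of Du et al. with per-user limits. Smaller values express exclusivity agreements. They also express a choice among several diffusion channels for one product, represented by several products in a category with $q_K=1$.

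### 2.3 Overall Problem Formulation

The objective is $\sum_i f_i(\mathcal R_i)$. Throughout, $\mathrm{OPT}$ is its maximum over feasible allocations, with the original limits $u_j$. We restrict each $f_i$ to the users that product $i$ can afford, and discard products that can afford none.

The algorithm needs only the following access to the objective. It can sample and evaluate a normalized monotone submodular function $\widehat f_i$ with $\mathbb E\widehat f_i=f_i$, and it knows a number $D>0$ with

$$\widehat f_i\le D\le n\cdot\mathrm{OPT}.\tag{2}$$

For influence functions, draw all transmission times and let $\widehat f_i$ be $a_i$ times the number of nodes reached by $T_i$. Since a source reaches itself, $D=n\max_i a_i$ works. For arbitrary normalized monotone submodular functions given by value oracles, take $\widehat f_i=f_i$ and $D=n\max_{i,j}f_i(\{j\})$.

## 3 Algorithm

Each product draws a random *plan*, which requests fractions of users. Each user grants requests in order of price until its capacity is full. Only then are the grants rounded to an assignment.

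The algorithm has two modes, which determine capacities $\bar u_j$ and a parameter $\beta$.

- **One extra ad:** $\bar u_j=u_j+1$ and $\beta=0$.
- **Exact limits:** $\bar u_j=u_j$ and $\beta=1/\min_j u_j$.

Fix $\epsilon\in(0,1/10)$ and define

$$\alpha=1-\frac1e-\frac\beta6,\qquad \kappa(y)=1-\frac{y+\beta}{4},\qquad \eta=\frac{\epsilon^3}{4},\qquad h=\Big\lceil\frac1{\eta\epsilon}\Big\rceil .$$

For $y\in[0,1]$ we have $\kappa(y)-\alpha\ge 1/e-1/3>1/30$.

**Plans.** Following the enumeration idea of Kulik et al. (2009), a plan is a pair $\tau=(i,H)$ with $H\subseteq\mathcal V$, $|H|\le h$ and residual budget $r_\tau=1-c_i(H)\ge0$. Its eligible users are

$$\mathcal V_\tau=H\cup\{j: c_{ij}\le\eta r_\tau\}.$$

Let $\mathcal P$ be the polytope of nonnegative vectors $w=(p,x)$, with coordinates $p_\tau$ and $x_{\tau j}$ for $j\in\mathcal V_\tau$, that satisfy

$$x_{\tau j}\le p_\tau,\qquad \sum_{j\in\mathcal V_\tau\setminus H}c_{ij}x_{\tau j}\le r_\tau p_\tau\qquad\text{for all }\tau=(i,H),$$

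$$\sum_{\tau\text{ of product }i}p_\tau\le1,\qquad \sum_{\tau\text{ of category }K}p_\tau\le q_K,\qquad \sum_\tau x_{\tau j}\le u_j\qquad\text{for all }i,K,j.$$

The number of coordinates is $d\le k(n+1)^{h+1}$. The *request* of plan $\tau$ is $y_\tau=x_\tau/p_\tau$, with $y_\tau=0$ if $p_\tau=0$.

**Prices.** Given $w$, define for each plan $\tau=(i,H)$ the path

$$z_{\tau j}(s)=1-\left(\frac{\kappa(y_{\tau j})-\alpha}{\kappa(y_{\tau j})-\alpha+s}\right)^{y_{\tau j}},\qquad 0\le s\le\alpha,$$

and the prices

$$\lambda_{\tau j}=\int_0^\alpha\frac{\mathbb E f_i\big(j\mid R(z_\tau(s))\big)}{\kappa(y_{\tau j})-\alpha+s}\,ds .$$

A *probe* of $\tau$ draws $s$ uniformly from $[0,\alpha]$, a set $A_\tau=R(z_\tau(s))$, and an independent sample $\widehat f_i$. The quantity

$$\frac{\alpha\,\widehat f_i(j\mid A_\tau)}{\kappa(y_{\tau j})-\alpha+s}\in[0,30D]\tag{3}$$

is an unbiased estimate of $\lambda_{\tau j}$. One probe of every plan also defines a linear function

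$$\ell(p',x')=\sum_{\tau=(i,H)}\Big[p'_\tau\widehat f_i(A_\tau)+\sum_{j\in\mathcal V_\tau}x'_{\tau j}\widehat f_i(j\mid A_\tau)\Big],\tag{4}$$

which we identify with its coefficient vector.

**Dependent rounding.** We use the procedure of Srinivasan (2001). Given numbers $v_a\in[0,1]$, it produces in polynomial time bits $X_a$ such that $\mathbb EX_a=v_a$, $\mathbb EX_aX_b\le v_av_b$ for $a\ne b$, and always $\sum_aX_a\le\lceil\sum_av_a\rceil$.

Let $N=\lceil30dn/\epsilon\rceil^2$.

> **Algorithm 1: Plan Selection**
>
> 1. For $t=1,\dots,N$, let $w_t$ be the Euclidean projection of $\frac1{D\sqrt N}\sum_{t'<t}\ell_{t'}$ onto $\mathcal P$. Probe every plan at $w_t$ to obtain $\ell_t$ by (4).
> 2. Choose $t$ uniformly at random and run Algorithm 2 on $w_t$ with fresh randomness.

> **Algorithm 2: Granting Requests by Price**
>
> 1. Estimate each $\lambda_{\tau j}$ by the average $\widehat\lambda_{\tau j}$ of $N$ independent copies of (3).
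> 2. Put $P_i=\sum_{\tau\text{ of }i}p_\tau$. Independently in each category, select products by dependent rounding of the $P_i$. Each selected product $i$ independently draws one of its plans, with probabilities $p_\tau/P_i$.
> 3. Each user $j$ starts with capacity $\bar u_j$ and scans the drawn plans by nonincreasing $\widehat\lambda_{\tau j}$, breaking ties in a fixed order. The *grant* $G_{\tau j}$ is the minimum of $y_{\tau j}$ and the remaining capacity. Undrawn plans get zero.
> 4. Independently for each user $j$, apply dependent rounding to $((1-\epsilon)G_{\tau j})_\tau$. This gives each drawn plan a tentative set $S_\tau$.
> 5. Fix an order of the users. For each drawn plan $\tau=(i,H)$, let $\mathcal R_i$ consist of $S_\tau\cap H$ and of those $j\in S_\tau\setminus H$ whose predecessors in $S_\tau\setminus H$ cost at most $(1-\eta)r_\tau$ in total.

**Remark 1:** The running time is polynomial in the input size and $n^{1/\epsilon^4}$, since each projection is a convex quadratic program with explicit constraints. The exponent does not depend on $k$. The algorithm is nevertheless far slower than that of Du et al., and we make no claim of practical scalability.

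**Remark 2:** Irrational probabilities occur only in the probes. Computing them to polynomially many bits changes the guarantee negligibly and has no effect on feasibility.

## 4 Theoretical Guarantees

We first treat the mode with one extra ad. The claims in its analysis hold in both modes, so the guarantee for exact limits follows as well.

### 4.1 One Extra Ad

**Intuition.** The two sources of loss are worst on different instances. Suppose $1/y$ users can each reach a given node, and a product requests a fraction $y$ of each. Independent rounding reaches the node with probability

$$\rho(y)=1-(1-y)^{1/y}=1-\frac1e+\frac y{2e}+O(y^2).$$

So the factor $1-1/e$ is tight only for tiny requests. Conflicts at a user come from the variance of its total request, and tiny requests contribute almost no variance. With one spare slot, the expected overflow is at most a quarter of the variance, so a request of size $y$ can be charged a fraction $y/4$ of its value. The surplus pays for this charge because $1/(2e)>(1-1/e)/4$.

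One difficulty remains. A single competing plan can take many users away from a product, so the losses at different users may be strongly correlated. The prices give a linear lower bound on the product's value, which makes these correlations irrelevant.

**Theorem 1.** *For every fixed $\epsilon>0$, a randomized polynomial-time algorithm outputs an allocation with*

$$\mathbb E\sum_if_i(\mathcal R_i)\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

*The allocation always respects all budgets and category limits. User $j$ is always assigned at most $u_j+1$ products, and at most $u_j$ in expectation.*

The factor is optimal for any amount of extra attention, since the case of one product contains maximum coverage (Feige, 1998).

**Analysis.** We start with the comparison between the surplus and the charge.

**Claim 1.** *For all $y\in(0,1]$ and $\beta\in[0,1]$, we have $\kappa(y)\rho(y)\ge\alpha$.*

The next claim carries this comparison over to every submodular function. It refines the Poisson-clock argument of Calinescu et al. (2007) by giving each user its own clock speed. The prices are path-integral cost shares in the spirit of Aumann and Shapley (1974). That large coordinates allow factors above $1-1/e$ also appears in Feldman et al. (2011).

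**Claim 2.** *For every $w\in\mathcal P$ and every plan $\tau=(i,H)$:*

*(a) $F_i(v)\ge\sum_j\lambda_{\tau j}v_j$ whenever $0\le v\le y_\tau$;*

*(b) $\sum_j\kappa(y_{\tau j})\lambda_{\tau j}y_{\tau j}=\alpha\,\mathbb E\big[f_i(A_\tau)+\sum_jy_{\tau j}f_i(j\mid A_\tau)\big]$.*

Define the discounted price of all requests by

$$\Phi(w)=\sum_{\tau,j}\kappa(y_{\tau j})\lambda_{\tau j}x_{\tau j}.$$

A second-moment bound of the kind used by Scarf (1958) shows that the grants collect this amount.

**Claim 3.** *On input $w$, Algorithm 2 satisfies $\mathbb E\sum_{\tau,j}\lambda_{\tau j}G_{\tau j}\ge\Phi(w)-\epsilon\,\mathrm{OPT}$.*

Rounding the grants loses little, because all eligible users outside $H$ are cheap. We use the alteration argument of Bansal et al. (2012).

**Claim 4.** *The output of Algorithm 2 respects the budgets, the category limits and the capacities $\bar u_j$. User $j$ receives at most $u_j$ products in expectation, and*

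$$\mathbb E\sum_if_i(\mathcal R_i)\ge(1-\epsilon)^2\,\mathbb E\sum_{\tau,j}\lambda_{\tau j}G_{\tau j}.$$

Finally, we need a point where $\Phi$ is large, although $\Phi$ need not be concave. By Claim 2(b), $\Phi(w)/\alpha$ is the expected value at $w$ of the linear upper bound (4). This permits a reduction to online linear optimization, as in Harvey et al. (2020).

**Claim 5.** *The point chosen by Algorithm 1 satisfies $\mathbb E\,\Phi(w_t)\ge\alpha(1-2\epsilon)\,\mathrm{OPT}$.*

Claims 3–5 give

$$\mathbb E\sum_if_i(\mathcal R_i)\ge(1-\epsilon)^2\big(\alpha(1-2\epsilon)-\epsilon\big)\mathrm{OPT}\ge(\alpha-5\epsilon)\,\mathrm{OPT}.\tag{5}$$

Taking $\beta=0$ and rescaling $\epsilon$ proves Theorem 1.

### 4.2 Exact Limits

**Intuition.** Without the spare slot, every request is charged a further fraction $1/(4u)$. The surplus still pays for the variance, so no term of order $1/\sqrt u$ appears.

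**Theorem 2.** *Suppose $u_j\ge u$ for all $j$. For every fixed $\epsilon>0$, a randomized polynomial-time algorithm outputs a feasible allocation of expected value at least*

$$\Big(1-\frac1e-\frac1{6u}-\epsilon\Big)\mathrm{OPT}.$$

**Analysis.** Apply (5) in the second mode, where $\beta\le1/u$, and rescale $\epsilon$. For $u=2$, the value used in most experiments of Du et al., the factor exceeds $0.548$ when $\epsilon$ is small.

### 4.3 Hardness

**Intuition.** With category limits, the host faces two nested covering problems: which products to run, and which users to give them. The first costs a factor $1-1/e$, and the second costs a further constant factor. We fill all but a $\Theta(1/u)$ share of the slots with other products. These are themselves hard to serve beyond $1-1/e$, and they are too valuable to displace.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, the following hold for the problem with category limits, even for influence functions with uniform costs.*

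*(a) For every fixed integer $u\ge1$, no randomized polynomial-time algorithm that outputs feasible allocations achieves the factor $1-1/e-c_0/u$ when all $u_j=u$.*

*(b) Suppose that disjoint communities of users have limits on their total numbers of assignments. No randomized polynomial-time algorithm achieves $1-1/e-c_0$, even if it may exceed every user and community limit by any fixed additive constant.*

**Analysis.** The reduction is given in Appendix A.2. Together with Theorem 2, it shows that the best factor with category limits and exact user limits is $1-1/e-\Theta(1/u)$. In this setting, one is the smallest number of extra ads for which Theorem 1 can hold.

## 5 Conclusion

One extra ad per user restores the optimal factor $1-1/e-\epsilon$ for any number of products with arbitrary costs and strict budgets. The reason is that the requests that cause conflicts are also those on which rounding does better than $1-1/e$. With category limits, the extra ad is necessary, and refusing it costs $\Theta(1/u)$. We have not determined the constant in this rate, or whether Theorem 1 can be achieved in time polynomial in $1/\epsilon$.

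## A Complete Proofs

### A.1 Approximation Guarantees

**Proof of Claim 1.** Both sides are affine in $\beta$, so it suffices to treat $\beta=0$ and $\beta=1$. The case $y=1$ follows from $\kappa(1)>\alpha$. For $y<1$, the claim says that $(1-y)^{1/y}\le1-\alpha/\kappa(y)$. After taking logarithms, this becomes

$$\ln\frac{\kappa(y)}{\kappa(y)-\alpha}\le1+\sum_{m\ge1}\frac{y^m}{m+1}.\tag{6}$$

For $\beta=0$, the left side is

$$1+\ln\frac{1-y/4}{1-ey/4}=1+\sum_{m\ge1}\frac{e^m-1}{4^m\,m}\,y^m.$$

The coefficient of $y$ is $(e-1)/4<1/2$. For $m\ge2$ we have $(e/4)^m<1/2<m/(m+1)$. So (6) holds term by term.

For $\beta=1$, put $g=1/e-1/12$ and $b=1/(4g)<0.88$. The left side is

$$\ln\frac{3}{4g}+\sum_{m\ge1}\frac{b^m-3^{-m}}m\,y^m.$$

Its constant term is below $0.97$, and the next three coefficients are below $0.547$, $1/3$ and $0.215$. For $m\ge4$ we have $b^m<0.6<m/(m+1)$. Hence the right side of (6) exceeds the left by at least $0.03-0.047y+0.035y^3$. This is positive, because $0.015+0.015+0.035y^3\ge0.059y$ by the AM–GM inequality. ∎

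**Proof of Claim 2.** Drop the indices $\tau$ and $i$. Write $\kappa_j=\kappa(y_j)$ and $g_j(s)=\mathbb Ef(j\mid R(z(s)))$. We have $z(0)=0$, and Claim 1 gives

$$z_j(\alpha)=1-(1-\alpha/\kappa_j)^{y_j}\le y_j.$$

This also holds when $y_j=0$. Differentiating the path gives $z_j'=y_j(1-z_j)/(\kappa_j-\alpha+s)\ge0$. By (1),

$$z_j'(s)\,\partial_jF(z(s))=\frac{y_jg_j(s)}{\kappa_j-\alpha+s}.\tag{7}$$

The integral of (7) over $[0,\alpha]$ is $y_j\lambda_j$.

(a) Choose $\theta_j\in[0,1]$ with $v_j=\theta_jy_j$, and let $\tilde z_j(s)=\theta_jz_j(s)$. Then $\tilde z(\alpha)\le v$ and $\tilde z(s)\le z(s)$. Since $F$ is monotone and its partial derivatives are nonincreasing,

$$F(v)\ge F(\tilde z(\alpha))=\sum_j\theta_j\int_0^\alpha z_j'\,\partial_jF(\tilde z)\,ds\ge\sum_j\theta_j\int_0^\alpha z_j'\,\partial_jF(z)\,ds=\sum_j\lambda_jv_j .$$

(b) Integration by parts and (7) give

$$\int_0^\alpha F(z(s))\,ds=\sum_j\int_0^\alpha\frac{(\alpha-s)\,y_jg_j(s)}{\kappa_j-\alpha+s}\,ds.$$

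Add $\sum_j\int_0^\alpha y_jg_j(s)\,ds$ to both sides. The left side becomes $\alpha\,\mathbb E[f(A)+\sum_jy_jf(j\mid A)]$. The right side becomes $\sum_j\kappa_jy_j\lambda_j$, because $(\alpha-s)+(\kappa_j-\alpha+s)=\kappa_j$. ∎

**Proof of Claim 3.** Condition on the estimates $\widehat\lambda$, which are independent of Step 2. Let $I_\tau$ indicate that plan $\tau$ is drawn. Then $\mathbb EI_\tau=p_\tau$. Distinct indicators have nonpositive covariance: plans of one product exclude each other, and for different products this follows from dependent rounding.

Fix a user $j$. Order all plans for which $j$ is eligible, drawn or not, by the rule of Step 3. For a prefix $Q$ of this order, let $Y=\sum_{\tau\in Q}I_\tau y_{\tau j}$. Then

$$\sum_{\tau\in Q}G_{\tau j}=Y-(Y-\bar u_j)^+,\qquad \mu:=\mathbb EY=\sum_{\tau\in Q}x_{\tau j}\le u_j,\qquad \operatorname{Var}Y\le\sum_{\tau\in Q}x_{\tau j}y_{\tau j}.$$

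We bound the overflow using $(a-1)^+\le a^2/4$, which holds for all real $a$.

With one extra ad, $Y-\bar u_j\le(Y-\mu)-1$. Therefore

$$\mathbb E(Y-\bar u_j)^+\le\tfrac14\operatorname{Var}Y.$$

With exact limits, $Y-u_j\le(Y-\mu+\mu/u_j)-1$, since $(u_j-\mu)(1-1/u_j)\ge0$. Therefore

$$\mathbb E(Y-\bar u_j)^+\le\tfrac14\big(\operatorname{Var}Y+\mu^2/u_j^2\big)\le\tfrac14\big(\operatorname{Var}Y+\beta\mu\big).$$

In both modes, every prefix thus satisfies

$$\mathbb E\sum_{\tau\in Q}G_{\tau j}\ge\sum_{\tau\in Q}\kappa(y_{\tau j})x_{\tau j}.$$

The vector $(\widehat\lambda_{\tau j})_\tau$ is a nonnegative combination of indicator vectors of prefixes. Hence the same inequality holds for the sum over all $\tau$ with weights $\widehat\lambda_{\tau j}$. Sum over $j$ and remove the conditioning. As the estimates are unbiased,

$$\mathbb E\sum_{\tau,j}\widehat\lambda_{\tau j}G_{\tau j}\ge\Phi(w).$$

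Finally, $0\le G_{\tau j}\le1$, and (3) and (2) give

$$\mathbb E\sum_{\tau,j}|\widehat\lambda_{\tau j}-\lambda_{\tau j}|\le\frac{30dD}{\sqrt N}\le\epsilon\,\mathrm{OPT}.$$

The claim follows. ∎

**Proof of Claim 4.** Dependent rounding enforces the integer bounds $q_K$ in Step 2 and $\bar u_j$ in Step 4. The expected number of products assigned to $j$ is at most $\sum_\tau p_\tau y_{\tau j}\le u_j$. In Step 5, the last user kept outside $H$ costs at most $\eta r_\tau$, and its predecessors cost at most $(1-\eta)r_\tau$. Thus $c_i(\mathcal R_i)\le c_i(H)+r_\tau=1$.

For the value, condition on Steps 1–3 and fix a drawn plan $\tau=(i,H)$. Users round independently, so $S=S_\tau$ is distributed as $R((1-\epsilon)G_\tau)$. Since $G_\tau\le y_\tau$, the cost $c_i(S\setminus H)$ has mean at most $(1-\epsilon)r_\tau$ and variance at most $\eta r_\tau^2$. If $r_\tau>0$, Chebyshev's inequality gives

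$$\Pr\big[c_i(S\setminus H)>(1-\eta)r_\tau\big]\le\frac{\eta}{(\epsilon-\eta)^2}\le\epsilon .$$

If $r_\tau=0$, this probability is zero.

Let $S_{<j}$ be the part of $S$ that precedes $j$. Let $E_j$ be the event that $j\in H$ or $c_i(S_{<j}\setminus H)\le(1-\eta)r_\tau$. Then $\Pr[E_j]\ge1-\epsilon$, and submodularity gives

$$f_i(\mathcal R_i)\ge\sum_j\mathbf 1[j\in S]\;\mathbf 1[E_j]\;f_i(j\mid S_{<j}).$$

In each term, the first factor is independent of the other two. Those two are nonincreasing functions of $S_{<j}$, whose elements are independent, so they have nonnegative covariance by Harris's inequality. Together with Claim 2(a), this yields

$$\mathbb Ef_i(\mathcal R_i)\ge(1-\epsilon)\,\mathbb Ef_i(S)=(1-\epsilon)F_i\big((1-\epsilon)G_\tau\big)\ge(1-\epsilon)^2\sum_j\lambda_{\tau j}G_{\tau j}.$$

Sum over the drawn plans and remove the conditioning. ∎

**Proof of Claim 5.** We first construct a comparison point $w^*\in\mathcal P$ from an optimal allocation $(O_i)$. For each nonempty $O_i$, order its users greedily by marginal gain. Let $H$ consist of the first $\min\{h,|O_i|\}$ of them, and put $\tau=(i,H)$ and $O_i'=O_i\cap\mathcal V_\tau$.

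Every $j\in O_i\setminus H$ has $f_i(j\mid H)\le f_i(H)/h$. Each user of $O_i\setminus O_i'$ costs more than $\eta r_\tau$, and together they cost at most $r_\tau$, so there are at most $1/\eta$ of them. Hence

$$f_i(O_i')\ge f_i(O_i)-\frac{f_i(H)}{\eta h}\ge(1-\epsilon)f_i(O_i).$$

For these plans, set $p^*_\tau=1$ and let $x^*_\tau$ be the indicator vector of $O_i'$. Set all other coordinates to zero. Then $w^*\in\mathcal P$.

For any set $A$, monotonicity and submodularity give $\widehat f_i(A)+\sum_{j\in O'_i}\widehat f_i(j\mid A)\ge\widehat f_i(O'_i)$. This inequality and Claim 2(b), respectively, show that in each round

$$\mathbb E[\ell_t(w^*)\mid w_t]\ge(1-\epsilon)\mathrm{OPT},\qquad \alpha\,\mathbb E[\ell_t(w_t)\mid w_t]=\Phi(w_t).\tag{8}$$

We now use the regret bound for gradient ascent with lazy projections (Shalev-Shwartz, 2012, Section 2). If $w_t$ is the projection of $\gamma\sum_{t'<t}\ell_{t'}$ onto a closed convex set containing $w^*$, then every sequence of linear functions satisfies

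$$\sum_{t=1}^N\big(\ell_t(w^*)-\ell_t(w_t)\big)\le\frac{\|w^*\|^2}{2\gamma}+\gamma\sum_{t=1}^N\|\ell_t\|^2 .$$

Here $\|w^*\|^2\le d$, $\|\ell_t\|^2\le dD^2$ and $\gamma=1/(D\sqrt N)$. The right side is at most $\frac32dD\sqrt N\le\epsilon N\cdot\mathrm{OPT}$. Divide by $N$, take expectations and apply (8). ∎

### A.2 Hardness

We use two known polynomial-time reductions, applied to the same SAT formula.

**Maximum coverage** (Feige, 1998, Theorem 5.3 and its proof). For any fixed $\xi>0$, one obtains an integer $m$ and sets $C_b\subseteq U$, indexed by $b\in\mathbb Z_M$, each of size $|U|/m$. If the formula is satisfiable, some $m$ of the sets partition $U$. Otherwise, any $m$ of them leave at least a fraction $1/e-\xi$ of $U$ uncovered.

**Three-dimensional matching** (Petrank, 1994). There are absolute constants $\delta\in(0,1)$ and $\Delta$ for which one obtains a family $\mathcal T$ of triples on three parts of size $\mu$, with every element in at most $\Delta$ triples. If the formula is satisfiable, there is a perfect matching. Otherwise, every matching has at most $(1-\delta)\mu$ triples.

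We may assume that the sets $C_b$ admit a fractional cover of weight at most $m$, and that $|\mathcal T|\ge\mu$. Both conditions can be checked in polynomial time, and the formula is unsatisfiable if either fails. By taking disjoint copies of the matching instance, we may also assume that $m$ divides $\mu$ and $|\mathcal T|$.

**Proof of Theorem 3(a).** Put $c_0=\delta/(144\Delta)$ and $\xi=c_0/u$. Note that $1/e-\xi\ge1/3$. Define

$$r=\frac{u|\mathcal T|-\mu}m,\qquad W=\mu M,\qquad P=rmM.$$

*Construction.* The users are the tuples $(x,t,b)\in U\times\mathcal T\times\mathbb Z_M$, each with limit $u$. Users with a given $x$ form a *block*, and users with given $x$ and $b$ form a *column*. A block has $u|\mathcal T|M=W+P$ slots. Since $|\mathcal T|\le\Delta\mu$, we have $W+P\le\Delta uW$.

There are two kinds of products.

- For each set $C$ of the coverage instance there is a *main product*, with value
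$$\frac13\sum_{x\in C}\sum_{b}\Big|\bigcup\{t:(x,t,b)\in\mathcal R\}\Big| .$$
Its budget allows $|U||\mathcal T|M$ sources. The main products form one category with limit $m$.
- For each block $x$ and each shift $s\in\mathbb Z_M$ there are $r$ identical *fillers*, with value
$$\frac{3m}{|U|}\Big|\bigcup\{C_{b-s}:(x,t,b)\in\mathcal R\text{ for some }t\}\Big| .$$
Each filler's budget allows $m$ sources. All fillers may run.

*Satisfiable case.* Let $B^*$ index a partition of $U$, and run the corresponding main products. Each takes a perfect matching in every column of its blocks, earning $W$ per block. This leaves $u|\mathcal T|-\mu=rm$ slots in each column.

A filler with shift $s$ takes one slot in each column $b\in B^*+s$ of its block and earns $3m$. Each column is used by exactly $rm$ fillers, so the allocation is feasible. Its value is $|U|(W+3P)$.

*Unsatisfiable case.* Fix a feasible allocation. Let $L_x$ be the number of slots of block $x$ that go to main products, and put $e_x=(L_x-W)^+$.

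Consider a filler with $a\le m$ sources in its own block, and let $\nu$ be the fraction of $U$ it leaves uncovered. Because of the fractional cover, some set always covers at least a fraction $1/m$ of the uncovered points. Adding $m-a$ such sets shows that $\nu(1-1/m)^{m-a}\ge1/e-\xi$. Hence

$$\nu\ge(1/e-\xi)\,e^{(m-a)/m}\ge(1/e-\xi)+\frac{m-a}{3m}.$$

The filler therefore earns at most $3m(1-1/e+\xi)-(m-a)$. The fillers of block $x$ hold at most $P-e_x$ of its slots, so together they earn at most

$$3P(1-1/e+\xi)-e_x.\tag{9}$$

Let $n_x$ be the number of running main products whose set contains $x$. From block $x$, the main products earn nothing if $n_x=0$, and they always earn at most $L_x\le W+e_x$.

When $n_x=1$ there is a better bound. Any $a$ triples cover at most $2a+(1-\delta)\mu$ elements: take a maximal matching among them, and note that every other triple adds at most two elements. Summing over the columns bounds the earnings by

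$$\tfrac23L_x+\tfrac13(1-\delta)W\le(1-\delta/3)W+e_x .$$

Let $\pi_0$ and $\pi_1$ be the fractions of blocks with $n_x=0$ and $n_x=1$. The coverage gap gives $\pi_0\ge1/e-\xi$. The average of $n_x$ is at most one, so $\pi_1\ge1-2\pi_0$. Since $1-2/e>1/4$,

$$\pi_0+\frac\delta3\pi_1\ge\frac\delta3+\Big(1-\frac{2\delta}3\Big)\pi_0\ge\frac1e-\xi+\frac\delta{12}.$$

In total, the main products thus earn at most

$$|U|\,W\Big(1-\frac1e+\xi-\frac\delta{12}\Big)+\sum_xe_x.\tag{10}$$

Adding (9) over all blocks cancels the terms $e_x$. Dividing by $|U|(W+3P)$, the value in the satisfiable case, leaves a ratio of at most

$$1-\frac1e+\xi-\frac\delta{12}\cdot\frac W{W+3P}\le1-\frac1e+\xi-\frac\delta{36\Delta u}=1-\frac1e-\frac{3c_0}u .$$

*Realization by diffusion.* Each objective above is a weight $a_i$ times the number of points covered in an explicit set system. Replace each point by $\Lambda$ new nodes, each with limit $u$ and no outgoing edges. In the network of product $i$, join each user to the copies of the points it covers. Give these edges transmission times uniform on $[0,1]$, and set $T_i=1$. Use uniform costs that allow the stated numbers of sources.

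The weighted influence is then $\Lambda$ times the stated value, plus between $0$ and $a_i$ for each source. The numbers of sources are bounded independently of $\Lambda$. So a polynomially large $\Lambda$ keeps the ratio at most $1-1/e-2c_0/u$.

Influence can be computed exactly in these networks. An algorithm with expected factor $1-1/e-c_0/u$ would therefore exceed the bound of the unsatisfiable case with constant probability on satisfiable formulas, and never on unsatisfiable ones. This would put SAT in RP. ∎

**Proof of Theorem 3(b).** Take $u=1$, remove the fillers, and make each block a community with limit $W$. In the satisfiable case, the value $|U|W$ is attained.

Suppose every user and community limit may be exceeded by a constant $s_0$. Then $e_x\le s_0$ for all $x$. The proof of (10) did not use the user limits, so in the unsatisfiable case the ratio is at most

$$1-\frac1e+\xi-\frac\delta{12}+\frac{s_0}W .$$

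Take enough copies of the matching instance that $s_0/W\le c_0$. Since $\xi=c_0$ and $\delta/12\ge12c_0$, the ratio is at most $1-1/e-10c_0$. The realization by diffusion and the conclusion are as in part (a). ∎
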